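# One Filling per Tuple: On the Approximation Threshold of Simultaneous Clustering and Imputing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous clustering and imputing (SCI) fills each of $n$ tuples with one of at most $c$ candidates and selects $\kappa$ filled tuples as centers, minimizing the total distance to the centers. Sun et al. (PVLDB 2024) obtain cost at most $2(1+\epsilon)$ times the optimum, in a statement that does not limit the number of centers opened. We study how low the cost can go when that number is limited, for $c\ge2$ and explicitly listed candidates in an arbitrary metric. Our results are (1) a deterministic polynomial-time algorithm with ratio $1+1/e+54e^{-c}$ using $c\kappa$ centers, and ratio $1+(1-1/c)^c+54e^{-\beta}$ using $\beta\kappa$ centers for any integer $\beta>c$; (2) a proof that, for every fixed $c$, the infimum ratio attainable in randomized polynomial time with $O(\kappa)$ centers equals the approximation threshold of a weighted satisfiability problem over $c$ values; and (3) lower bounds, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$: no finite ratio is attainable with $(c-\epsilon)\kappa$ centers, and no ratio below $1+(1-1/c)^{c+1}$ is attainable even with $\kappa\sqrt n$ centers. Under these assumptions, the factor $c$ on the number of centers is optimal for each fixed $c$, and the accompanying cost ratio is optimal up to an additive $O(1/c)$.

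## 1 INTRODUCTION

When data are incomplete, the values chosen for the missing cells influence which clusters are found. Sun et al. [24] therefore optimize the fillings and the clusters together. Their main guarantee, Proposition 4 of [24], is that rounding a linear program (LP) gives cost at most $2(1+\epsilon)$ times the optimum with $\kappa$ centers.

That proposition does not bound the number of centers. Such a bound is essential, since making every tuple a center costs nothing. The running time in [24, Proposition 3] contains the factor $(1+1/\epsilon)\kappa$, which is the number of centers in the method of Lin and Vitter [20] for complete data. Under the complexity assumptions of Section 2.2, this count is unattainable once $c>1+1/\epsilon$. The best guarantee that we know to follow from earlier work is ratio $2(1+\epsilon)$ with $O(\kappa\log(n/\epsilon))$ centers (Section 6.1).

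The obstacle to a better ratio is that a center must be a filled tuple, and a tuple has only one filling. Extra centers do not remove this obstacle.

**Example 1.** *An incomplete tuple has candidates $a$ and $b$. One group of $M$ complete tuples lies at distance $1$ from $a$, and another such group lies at distance $1$ from $b$. All other distances are $2$. Centers at both $a$ and $b$ would cost $2M$, but only one of them can exist. Every solution with $K$ centers costs at least $3M-2K$.*

Choosing fillings is thus a satisfiability problem inside a clustering problem. We show that, given sufficiently many centers linear in $\kappa$, this satisfiability problem alone determines the attainable ratio.

### 1.1 Contributions

All results assume $c\ge2$, metric distances and explicitly listed candidates.

(1) We give a deterministic LP rounding with ratio $1+1/e+54e^{-c}$ using $c\kappa$ centers, and ratio $1+(1-1/c)^c+54e^{-\beta}$ using $\beta\kappa$ centers for integers $\beta>c$ (Theorem 7) in Section 4.2. In particular, $\max\{c,5\}\kappa$ centers always give a ratio below $1.74$. For every $\epsilon\le1/3$ and $c\le1+1/\epsilon$, the ratio is below $2(1+\epsilon)$ with at most $(1+1/\epsilon)\kappa$ centers.

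(2) We convert any $\gamma$-approximation for a weighted satisfiability problem into a randomized $(\gamma+\epsilon)$-approximation for SCI with $(c+O(\epsilon^{-1}\log\epsilon^{-1}))\kappa$ centers (Theorem 8) in Section 4.3.

(3) We prove the converse reduction (Proposition 9), so the two thresholds coincide for every fixed $c$ (Corollary 11), in Section 5. Assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the common threshold is at least $1+(1-1/c)^{c+1}$ and tends to $1+1/e$ as $c$ grows.

| $c$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Ratio attained with $c\kappa$ centers | 8.68 | 4.06 | 1.732 | 1.371 |
| Ratio attained with $O(\kappa)$ centers (randomized for $c=2$) | 1.204 | 1.297 | 1.328 | 1.349 |
| Lower bound with $\kappa\sqrt n$ centers (same assumptions as in (3)) | 1.125 | 1.197 | 1.262 | 1.313 |

## 2 PROBLEM STATEMENT

### 2.1 Preliminaries

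Each tuple $t_i$, $1\le i\le n$, has a nonempty set $S_i=\mathsf{can}(t_i)$ of at most $c$ candidates. A complete tuple is its own only candidate. Let $F$ be the disjoint union of the $S_i$, so equal values offered by different tuples are distinct elements at distance zero.

The distance $\Delta$ on $F$ is symmetric, rational, not identically zero, and satisfies the triangle inequality. Irrational distances can be rounded up to multiples of a tiny unit, which preserves that inequality. The distance between two sets is the least distance between their elements, and is $\infty$ if one is empty. We write
$$B(v,s)=\{a\in F:\Delta(v,a)\le s\},\qquad B_i(s)=\bigcup_{v\in S_i}B(v,s).$$
We also write $x_+=\max\{x,0\}$, and $y(A)=\sum_{a\in A}y_a$ for a vector $y$.

**Definition 1 (Consistent Centers).** *A set $C\subseteq F$ is consistent if $|C\cap S_i|\le1$ for all $i$. Its distance cost is $\mathcal D(C)=\sum_i\Delta(S_i,C)$.*

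The centers of a filled instance form a consistent set. Conversely, given a nonempty consistent $C$, fill each tuple that owns a center with that center, and every other tuple with its candidate nearest to $C$. This is the best filling for $C$, and it costs $\mathcal D(C)$.

### 2.2 SCI Problem and Analysis

The problem of [24] can therefore be stated as follows.

**Problem 1.** *Find a consistent set $C$ with $1\le|C|\le\kappa$ that minimizes $\mathcal D(C)$. Denote the minimum by $\mathrm{OPT}$.*

An algorithm has *ratio $\gamma$ with $K$ centers* if it runs in polynomial time and returns a consistent $C$ with $|C|\le K$ and $\mathcal D(C)\le\gamma\,\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$.

All complexity lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A proof of the UGC has been announced [22], but we list it as a hypothesis wherever it is used.

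We first record a direct consequence of the hardness of vertex cover. In $c$-uniform hypergraphs, vertex cover is NP-hard to approximate within $c-\epsilon$ under the UGC [19], and within $c-1-\epsilon$ unconditionally for $c\ge3$ [11].

**Lemma 1.** *Fix $c\ge2$ and $\epsilon>0$. Under the UGC, no finite ratio is attainable with $(c-\epsilon)\kappa$ centers, even for one numerical attribute. For $c\ge3$, the same holds with $(c-1-\epsilon)\kappa$ centers without the UGC.*

*Proof.* Map the vertices of a hypergraph to distinct numbers. Create one tuple per edge, with the edge's vertices as candidates. A set of cost zero yields a vertex cover of no larger size.

Conversely, each vertex of a minimal cover lies in an edge containing no other vertex of that cover. Taking each center from such an edge gives a consistent set of cost zero. Hence $\mathrm{OPT}=0$ exactly when a cover of size at most $\kappa$ exists. Running an algorithm of finite ratio for every $\kappa$ would approximate vertex cover within the excluded factor. ∎

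## 3 COMPUTING FRACTIONAL SOLUTIONS

Let $y_a$ indicate that $a$ is a center, and let $z_{ia}$ indicate that $a$ serves $t_i$. We use the relaxation
$$\min\sum_{i,a}\Delta(S_i,a)z_{ia}\quad\text{s.t.}\quad\sum_a z_{ia}=1,\quad0\le z_{ia}\le y_a,\quad y(S_i)\le1,\quad y(F)\le\kappa.\tag{1}$$
Its $0/1$ points are consistent sets together with assignments, so its value $\mathrm{LP}$ is at most $\mathrm{OPT}$.

For any feasible $(y,z)$, define
$$\mu_j(s)=\min\{1,y(B_j(s))\},\qquad u_j(s)=\sum_{a\notin B_j(s)}z_{ja},\qquad W_j=\int_0^\infty(1-\mu_j(s))\,ds.$$
The constraints give $u_j(s)\ge1-\mu_j(s)$. Hence
$$\sum_jW_j\le\sum_j\int_0^\infty u_j(s)\,ds=\sum_{j,a}\Delta(S_j,a)z_{ja}.\tag{2}$$

**Remark.** In the LP of [24], each candidate of a tuple may draw separately on the same fractional center. In (1), the tuple's total use of $a$ is at most $y_a$. Inequality (2) relies on this.

## 4 APPROXIMATION METHODS

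Both algorithms first select a set $V$ that may be inconsistent, together with a consistent subset. The subset is kept. The other members of $V$ are replaced by nearby tuples, which at most doubles distances to them. The task is to make the kept subset useful without enlarging $V$ too much.

### 4.1 Rounding Tools

The replacement step adapts a familiar argument, used for example in [10].

**Lemma 2.** *Let $\emptyset\ne V\subseteq F$, and let $C_0\subseteq V$ be consistent. In polynomial time one can find a consistent $C$ with $|C|\le|V|$ such that, for all $j$,*
$$\Delta(S_j,C)\le\min\{\Delta(S_j,C_0),\,2\Delta(S_j,V)\}.$$

*Proof.* Start with $C=C_0$. Tuples owning a member of $C_0$ have cost zero. Assign each other tuple to a nearest member of $V$.

For each $a\in V\setminus C_0$ that receives a tuple, take the assigned tuple closest to $a$, and add its candidate $a'$ nearest to $a$. The tuples used are distinct and own no member of $C_0$, so $C$ is consistent. If $t_j$ is assigned to $a$, then $\Delta(a,a')\le\Delta(S_j,a)$, and so $\Delta(S_j,a')\le2\Delta(S_j,a)$. ∎

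Next we use dependent rounding [1, 23], ordered along a laminar family as in [5, 7]. A family is *laminar* if any two members are nested or disjoint. For disjoint sets $L,A$, put
$$\Phi_{L,A}(w)=(1-w(L))_+\prod_{a\in A}(1-w_a).$$

**Lemma 3.** *Given $w\in[0,1]^F$ and a laminar family $\mathcal L$, one can sample $V\subseteq F$ in polynomial time such that:*

*(a) $|V|\le\lceil w(F)\rceil$, and $V$ contains no element of weight zero;*

*(b) $|V\cap L|\le1$ whenever $L\in\mathcal L$ and $w(L)\le1$;*

*(c) $\Pr[V\cap(L\cup A)=\emptyset]\le\Phi_{L,A}(w)$ for all $L\in\mathcal L\cup\{\emptyset\}$ and all $A$ disjoint from $L$.*

*Proof.* Process the members of $\mathcal L\cup\{F\}$ in order of increasing size. While the current set has two fractional coordinates, transfer weight between them until one becomes integral. Choose between the two directions so that the expected change is zero. At the end, round up the remaining fractional coordinate, if any, and let $V$ be the support. This gives (a).

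Until $L$ is finished, each transfer is entirely inside or entirely outside $L$, so $w(L)$ is unchanged. When $L$ is finished, it has at most one fractional coordinate. This gives (b).

For (c), we show that no transfer increases $\Phi_{L,A}$ in expectation. A product of factors $1-w_a$ over distinct elements is concave along any transfer: it is either affine or a nonnegative multiple of $(1-w_a-x)(1-w_b+x)$. This handles all steps until $L$ is finished.

At that point, if $w(L)\ge1$, some coordinate of $L$ equals $1$, and $\Phi_{L,A}$ stays zero. Otherwise $L$ has at most one nonzero coordinate. From then on $\Phi_{L,A}=\prod_{a\in L\cup A}(1-w_a)$, and concavity applies again. Rounding up cannot increase $\Phi_{L,A}$, and its final value is the indicator of the event in (c). ∎

We need a laminar family with a heavy member near every ball. At a single radius, the construction is the greedy selection of [17, Proposition 2.3].

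**Lemma 4.** *Let $w\in[0,1]^F$, $\tau\in[1,4)$ and $\rho_k=\tau4^k$ for $k\in\mathbb Z$. In polynomial time one can build a laminar family $\mathcal L\ni F$ such that, for every $v\in F$ and every $k$, some $L\in\mathcal L$ satisfies*
$$L\subseteq B(v,5\rho_k),\qquad w(L)\ge w(B(v,\rho_k)).$$
*The families obtained as $\tau$ varies can be listed in polynomial time.*

*Proof.* We build successively coarser partitions $\mathcal P_k$ of $F$, whose parts have diameter at most $4\rho_k$. Choose $k_0$ with $4^{k_0+1}$ at most the least positive distance. For $k\le k_0$, take the classes of elements at mutual distance zero. Each $B(v,\rho_k)$ is then itself a part.

For $k>k_0$, the parts of $\mathcal P_{k-1}$ have diameter at most $\rho_k$. Let $N(v)$ be the union of those that meet $B(v,\rho_k)$. Then
$$B(v,\rho_k)\subseteq N(v)\subseteq B(v,2\rho_k).$$
Scan the sets $N(v)$ by decreasing weight, with fixed tie-breaking, and keep each set that is disjoint from those already kept. The kept sets and the uncovered parts of $\mathcal P_{k-1}$ form $\mathcal P_k$. The diameter bound is preserved.

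Every $N(v)$ meets a kept set $N(v')$ of at least the same weight. They share a part of $\mathcal P_{k-1}$, which meets both $B(v,\rho_k)$ and $B(v',\rho_k)$. Hence $\Delta(v,v')\le3\rho_k$, and $N(v')\subseteq B(v,5\rho_k)$.

After polynomially many levels, $\mathcal P_k=\{F\}$. Let $\mathcal L$ consist of all parts. The construction depends on $\tau$ only through comparisons of the $\rho_k$ with input distances. Each positive distance gives one breakpoint in $[1,4)$, so it suffices to try these breakpoints and $\tau=1$. ∎

### 4.2 SCI with LP Solution

Fix integers $\beta\ge c\ge2$ and a feasible solution of (1). Set
$$\lambda=\begin{cases}1,&\beta=c,\\-c\ln(1-1/c),&\beta>c,\end{cases}\qquad q=e^{-\lambda}.$$
Thus $q=1/e$ in the first case and $q=(1-1/c)^c$ in the second. Since $-c\ln(1-1/c)\le1+\frac1{2(c-1)}\le1+\frac1c$, both cases satisfy
$$\lambda\le\beta/c,\qquad c(1-e^{-\lambda/c})\le1.\tag{3}$$

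We want to round the scaled weights $w^0_a=\min\{1,\beta y_a\}$, while keeping candidate $a$ at rate $p_a=1-e^{-\lambda y_a}$. For $c=2<\beta$, this is the function $1-4^{-y}$ that Goemans and Williamson use for MAX SAT [14].

Sampling the kept centers separately would exceed the budget. Instead, each tuple *marks* at most one candidate in advance, and transfers to it the weight lost by truncating at $1$. For $a\in S_i$, define
$$\eta_i=\sum_{b\in S_i}(y_b-1/\beta)_+,\qquad w^+_a=\min\{1,\beta(y_a+\eta_i)\},\qquad\pi_a=p_a/w^+_a,$$
with $\pi_a=0$ if $y_a=0$. A marked candidate receives weight $w_a^+$. The following lemma shows that the marking probabilities $\pi_a$ are feasible and that marking stays within the budget.

**Lemma 5.** *For every tuple, $\pi(S_i)\le1$. If at most one of its candidates has weight $w_a^+$ and the others have weight $w_a^0$, their total weight is at most $\beta y(S_i)$.*

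*Proof.* We have $w^0(S_i)=\beta y(S_i)-\beta\eta_i$ and $0\le w_a^+-w_a^0\le\beta\eta_i$. This proves the second claim.

Suppose first that $w_a^+=1$ for all $a\in S_i$. Concavity, $|S_i|\le c$, $y(S_i)\le1$ and (3) give
$$\pi(S_i)=\sum_{a\in S_i}(1-e^{-\lambda y_a})\le c(1-e^{-\lambda/c})\le1.$$

Otherwise some $b\in S_i$ has $y_b+\eta_i<1/\beta$. For any $a\in S_i$, the inequality $p_a\le\lambda y_a$ gives $\pi_a\le\lambda y_a$ if $w_a^+=1$, and $\pi_a\le\lambda/\beta$ otherwise. In either case,
$$\pi_a\le\lambda\bigl(1/\beta+(y_a-1/\beta)_+\bigr).$$
For $b$ we have the stronger bound $\pi_b\le\lambda(1/\beta-\eta_i)$. This is clear if $y_b=0$. If $y_b>0$, it follows from
$$\pi_b\le\frac\lambda\beta\Bigl(1-\frac{\eta_i}{y_b+\eta_i}\Bigr)\le\frac\lambda\beta(1-\beta\eta_i).$$
Summing gives $\pi(S_i)\le\lambda(c/\beta+\eta_i-\eta_i)\le1$. ∎

**Example 2.** *Let $c=\beta=2$, and let a tuple have $y=(0.1,0.8)$. Then $w^0=(0.2,1)$, $\eta=0.3$, $w^+=(0.8,1)$ and $\pi\approx(0.12,0.55)$. Marking the first candidate raises the total weight to $1.8=\beta y(S_i)$.*

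> **Algorithm 1: SCI with LP solution**
>
> 1. Compute an optimal solution $(y,z)$ of (1).
> 2. Draw $\xi$ uniformly from $[0,1)$. Build $\mathcal L$ by Lemma 4 for $w^0$ and $\tau=4^\xi$.
> 3. Independently for each tuple, mark at most one candidate, choosing $a$ with probability $\pi_a$. Let $Z$ be the marked set.
> 4. Set $w=w^+$ on $Z$ and $w=w^0$ elsewhere. Round $w$ along $\mathcal L$ by Lemma 3, obtaining $V$.
> 5. Return the set given by Lemma 2 for $V$ and $C_0=V\cap Z$.

Fix a tuple $t_j$ and $s>0$. Let $\rho(s)$ be the largest $\rho_k\le s/10$, and put
$$m_0=\mu_j(\rho(s)),\qquad m_1=\mu_j(s/2),\qquad m_2=\mu_j(s).$$
Then $m_0\le m_1\le m_2$. For each $s$, the radius $\rho(s)$ is distributed as $4^{-\theta}s/10$, with $\theta$ uniform on $[0,1)$. Changing variables gives
$$\int_0^\infty(1-m_2)\,ds=W_j,\quad\int_0^\infty(1-m_1)\,ds=2W_j,\quad\mathbb E_\xi\int_0^\infty(1-m_0)\,ds=\frac{30}{\ln4}W_j.\tag{4}$$

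Write $B=B_j(s/2)$ and $B'=B_j(s)\setminus B$. Let $L$ be a member of $\mathcal L\cup\{\emptyset\}$ contained in $B$ with the largest $w^0$-weight. Define
$$X_{j,s}=\Phi_{L,B\setminus L}(w^0),\qquad Y_{j,s}=\prod_{a\in B'\cap Z}(1-w_a^+).$$

**Lemma 6.** *For every $\xi$,*
$$X_{j,s}\le(1-m_0)e^{m_0-\beta y(B)},\qquad\mathbb E_Z\,Y_{j,s}\le e^{-\lambda y(B')}.$$

*Proof.* The set $B_j(\rho(s))$ is a union of at most $c$ balls. One of them, say $B(v,\rho(s))$, has $y$-weight at least $m_0/c$. Its $w^0$-weight is at least $\min\{1,\beta m_0/c\}\ge m_0$. Since $B(v,5\rho(s))\subseteq B$, Lemma 4 gives $w^0(L)\ge m_0$.

If some $a\in B$ has $w_a^0=1$, then $X_{j,s}=0$. Otherwise $w^0=\beta y$ on $B$, and
$$X_{j,s}\le(1-w^0(L))_+\,e^{w^0(L)}\,e^{-\beta y(B)}.$$
The function $(1-x)_+e^x$ is nonincreasing for $x\ge0$, which proves the first bound.

Tuples mark independently, and $\pi_aw_a^+=p_a$. Therefore
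$$\mathbb E_ZY_{j,s}=\prod_i\Bigl(1-\sum_{a\in S_i\cap B'}p_a\Bigr)\le\prod_{a\in B'}(1-p_a)=e^{-\lambda y(B')}.\qquad∎$$

**Theorem 7.** *Let $\beta\ge c\ge2$ be integers. Put $q=1/e$ if $\beta=c$, and $q=(1-1/c)^c$ otherwise. A deterministic polynomial-time algorithm returns a consistent set $C$ with*
$$|C|\le\beta\kappa,\qquad\mathcal D(C)\le\bigl(1+q+54e^{-\beta}\bigr)\,\mathrm{LP}.$$

*Proof.* If $\beta\ge n$, take one candidate from every tuple. Assume $\beta<n$. We analyze Algorithm 1 and then derandomize it.

*Number of centers.* Lemma 5 gives $w(F)\le\beta\kappa$, so $|C|\le|V|\le\beta\kappa$. Also $w(F)\ge w^0(F)\ge1$, so $V\ne\emptyset$. The set $V\cap Z$ is consistent because $Z$ is.

*Cost.* By Lemma 2, $\Delta(S_j,C)>s$ implies that $V$ avoids $B\cup(B'\cap Z)$. Apply Lemma 3(c) to $L$ and $A=(B\setminus L)\cup(B'\cap Z)$. Since $w\ge w^0$,
$$\Pr[\Delta(S_j,C)>s\mid\xi,Z]\le\Phi_{L,A}(w)\le X_{j,s}Y_{j,s}.\tag{5}$$
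Moreover,
$$\beta y(B)+\lambda y(B')=(\beta-\lambda)y(B)+\lambda y(B_j(s))\ge(\beta-\lambda)m_1+\lambda m_2.$$
Lemma 6 therefore gives the first inequality in
$$\begin{aligned}\mathbb E_Z[X_{j,s}Y_{j,s}]&\le(1-m_0)e^{m_0-\beta m_1-\lambda(m_2-m_1)}\\&\le(1-m_2)+q(m_2-m_1)+e^{1-\beta}(m_1-m_0).\end{aligned}\tag{6}$$

To prove the second inequality, fix $m_0$. Its left side is convex in $(m_1,m_2)$ and its right side is affine. It suffices to check the vertices of the triangle $m_0\le m_1\le m_2\le1$.

- At $(m_0,m_0)$, it reads $(1-m_0)e^{-(\beta-1)m_0}\le1-m_0$.
- At $(m_0,1)$, it reads $q(1-m_0)e^{-(\beta-1-\lambda)m_0}\le q(1-m_0)$. This holds because $\lambda\le\beta/2\le\beta-1$.
- At $(1,1)$, it reads $(1-m_0)e^{m_0-\beta}\le e^{1-\beta}(1-m_0)$.

Integrate (6) over $s$, average over $\xi$, and use (4). This gives
$$\mathbb E\int_0^\infty X_{j,s}Y_{j,s}\,ds\le\Bigl(1+q+\Bigl(\frac{30}{\ln4}-2\Bigr)e^{1-\beta}\Bigr)W_j\le(1+q+53.4e^{-\beta})W_j.\tag{7}$$
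By (2) and (5), the expected cost is at most $(1+q+53.4e^{-\beta})\mathrm{LP}$.

*Precision.* Put $\lambda'=\lambda-e^{-\beta}/2$. Replace each nonzero $p_a$ by a rational number between $1-e^{-\lambda'y_a}$ and $1-e^{-\lambda y_a}$. Polynomially many bits suffice, since $\beta<n$. The $\pi_a$ only decrease, so Lemma 5 still holds. The cost analysis holds with $\lambda'$ in place of $\lambda$. As $e^{-\lambda'}\le q+e^{-\beta}/2$, the constant $53.4$ becomes at most $54$.

*Derandomization.* Try every family listed by Lemma 4. The quantity $\sum_j\int X_{j,s}Y_{j,s}\,ds$ depends on $\xi$ only through the family. For at least one family, its expectation over $Z$ is therefore within the claimed bound.

Each integrand changes only at the values $\Delta(S_j,a)$ and $2\Delta(S_j,a)$, and vanishes once $B=F$. So this quantity is a sum of polynomially many terms, and their conditional expectations are explicit products. Fix the marks one tuple at a time without increasing the conditional expectation.

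Now consider $\sum_j\int\Phi_{L,A}(w)\,ds$, with $L,A$ as in (5). By the proof of Lemma 3, each transfer has an outcome that does not increase this sum. Choose that outcome. The final sum bounds $\mathcal D(C)$ from above. Return the cheapest solution over all families. ∎

### 4.3 SCI with SAT Solution

The term $(1-1/c)^c$ cannot be lowered relative to (1), as Example 3 will show. To go further, we pass the conflicts between fillings to a satisfiability algorithm.

**Problem 2 ($\mathrm{SAT}^{1,2}_c$).** *Variables take values in $\mathbb Z_c$. A clause is a nonempty disjunction of literals "$x_i=b$" and has a nonnegative rational weight. A satisfied clause costs its weight, and an unsatisfied clause costs twice its weight. Find an assignment of minimum cost.*

**Theorem 8.** *Fix $c\ge2$. Suppose $\mathrm{SAT}^{1,2}_c$ has a randomized polynomial-time $\gamma$-approximation. Then, for every fixed $0<\epsilon\le1/2$, SCI has a randomized algorithm with ratio $\gamma+\epsilon$ and $(c+O(\epsilon^{-1}\log\epsilon^{-1}))\kappa$ centers.*

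*Proof.* Every assignment is a $2$-approximation, so assume $\gamma\le2$. After an arbitrarily small increase, $\gamma$ is rational. Let $\delta$ be a sufficiently small rational of order $\epsilon$, and put
$$\beta_0=\lceil\delta^{-1}\ln\delta^{-1}\rceil,\qquad\beta=\max\{c,\beta_0\}.$$
By repetition, we may assume that all of the polynomially many calls to the satisfiability algorithm succeed.

We use the round-or-cut method [6]. For a target $T$, let $P_T$ be the convex hull of the $0/1$ points of (1) with objective at most $T$. Given $(y,z)$, we either separate it from $P_T$ or round it. A point that violates (1) or has objective above $T$ is separated immediately. Assume that neither happens.

*The clauses.* Call $t_i$ *heavy* if $y(S_i)>1/\beta_0$. There are at most $\beta_0\kappa$ heavy tuples. Let $H$ be the set of their candidates. For each $j$, let $R_j$ be the least $s\ge0$ with $\mu_j(s)\ge\delta$, and define the interval
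$$I_j=\{s\in[R_j,2R_j):y(B_j(s)\setminus H)<\delta\}.$$

Give each heavy tuple a variable, mapping $\mathbb Z_c$ onto its candidates. For $s\in I_j$, form the clause "some member of $B_j(s)\cap H$ is chosen". It is nonempty because $\mu_j(s)\ge\delta$. Each $j$ yields at most $|F|$ distinct clauses. Weight each by the length of the set of values $s$ that produce it.

The total weight $\omega$ is at most $R:=\sum_jR_j$. The satisfiability algorithm returns a choice $Z_H$ of one candidate per heavy tuple. Let $U$ be its unsatisfied weight, and let $U^*$ be the least possible unsatisfied weight. Then $\omega+U\le\gamma(\omega+U^*)$.

*The cut.* Keep $H$, the $I_j$, $\omega$ and $U$ fixed. Consider the following linear inequality in variables $(y',z')$, where $u'_j$ is defined from $z'$:
$$\sum_j\int_{I_j}\bigl(u'_j(s)+y'(B_j(s)\setminus H)\bigr)\,ds\ \ge\ \frac{\omega+U}{\gamma}-\omega.\tag{8}$$

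This inequality is valid for $P_T$. Indeed, take a $0/1$ point and extend its centers in $H$ to an assignment. If the clause for $(j,s)$ is unsatisfied, then either $B_j(s)\setminus H$ contains a center or $u'_j(s)=1$. So the left side is at least $U^*$, which is at least the right side.

If $(y,z)$ violates (8), return this cut. Its encoding length is polynomial in the size of the instance.

Otherwise, put $Q=\sum_j\int_{I_j}u_j(s)\,ds$. By (8) and the definition of $I_j$,
$$\omega+U\le\gamma((1+\delta)\omega+Q).$$
Since $u_j(s)>1-\delta$ for $s<R_j$, we also have $(1-\delta)R+Q\le T$. Using $\gamma\ge1$ and $\omega\le R$, we obtain
$$R+U\le\gamma((1+\delta)R+Q)\le\gamma\,\frac{1+\delta}{1-\delta}\,T.\tag{9}$$

*The rounding.* Apply Lemma 3 to the vector equal to $\beta_0y$ outside $H$ and zero on $H$, with the sets $S_i$ as the laminar family. By parts (a) and (b), the result $Z'$ is consistent, avoids $H$, and has at most $\beta_0\kappa$ elements. By part (c), it misses a set $A\subseteq F\setminus H$ with probability at most $e^{-\beta_0y(A)}$.

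Separately, round $w^0=\min\{1,\beta y\}$ along the family in Line 2 of Algorithm 1, obtaining $V$. Apply Lemma 2 to $V\cup Z_H\cup Z'$ with $C_0=Z_H\cup Z'$. The result $C$ has at most $(\beta+2\beta_0)\kappa\le(c+3\beta_0)\kappa$ centers, and
$$\Delta(S_j,C)\le R_j+\int_{R_j}^{2R_j}\mathbf 1[C_0\cap B_j(s)=\emptyset]\,ds+\int_{2R_j}^\infty\mathbf 1[V\cap B_j(s/2)=\emptyset]\,ds.$$

In the first integral, the values $s\in I_j$ contribute at most $U$ over all $j$. For every other $s$ in its range, the event has probability at most $e^{-\beta_0\delta}\le\delta$.

In the second integral, $y(B_j(s/2))\ge\delta$. By Lemmas 3(c) and 6, the event has probability at most $X_{j,s}\le e\delta(1-m_0)$, given $\xi$. By (4), the expected integral is at most $59\delta W_j$. Combining these bounds with (2) and (9) gives
$$\mathbb E\,\mathcal D(C)\le R+U+\delta R+59\delta T\le(\gamma+O(\delta))T.$$
Try every family of Lemma 4, repeat the rounding, and keep the cheapest result. By Markov's inequality, this loses only another factor $1+\delta$, with failure probability as small as required.

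*The search.* The ellipsoid method decides nonemptiness of a $0/1$ polytope in polynomial time, given a separation oracle [15, Chapter 6]. Run it with the procedure above, stopping when a point is rounded. If $T\ge\mathrm{OPT}$, then $P_T$ is nonempty and none of its points can be cut, so the run must stop by rounding.

Try $T=0$ and a geometric sequence of ratio $1+\delta$, from the least positive distance up to at least $n\max\Delta$. One target lies in $[\mathrm{OPT},(1+\delta)\mathrm{OPT}]$. The cheapest output therefore has ratio $\gamma+O(\delta)\le\gamma+\epsilon$. ∎

## 5 THE COST THRESHOLD

We now show that Theorem 8 loses nothing. The reduction adapts that of Guha and Khuller [16]. Here consistency limits the useful centers, in place of the budget. It uses one attribute with an arbitrary metric, as the model of [24] permits.

**Proposition 9.** *If SCI with at most $c$ candidates per tuple has ratio $\gamma$ with $\kappa\sqrt n$ centers, then $\mathrm{SAT}^{1,2}_c$ has a polynomial-time $(\gamma+\epsilon)$-approximation for every fixed $\epsilon>0$. This also holds when $c$ is part of the input, in unary.*

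*Proof.* Take an instance with $N$ variables and $h$ clauses, normalized to total weight $1$. For each variable, create a tuple whose candidates are its $c$ literals. For each clause of weight $\omega_\ell$, create $\lceil M\omega_\ell\rceil$ complete tuples.

Put distance $1$ between a clause tuple and each literal of its clause, and distance $2$ between all other distinct elements. This is a metric, and it may be scaled into $[0,1]$. Set $\kappa=N$. Then $n\le M+h+N$.

An optimal assignment, of cost $x^*\ge1$, gives $\mathrm{OPT}\le Mx^*+2h$. Conversely, extend the literals in a consistent set $C$ to an assignment, and let $x$ be its cost. A clause tuple outside $C$ pays at least $1$, and pays $2$ if its clause is unsatisfied. Thus $\mathcal D(C)\ge Mx-2|C|$. For the assumed algorithm,
$$x\le\gamma x^*+\frac{2\gamma h+2N\sqrt{M+h+N}}{M}.$$
A polynomially large $M$ makes the last term at most $\epsilon$. ∎

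**Example 3.** *Use $c$ variables and all $c^c$ clauses containing one literal of each variable, with equal weights. Let $M$ be a multiple of $c^c$. Giving each literal weight $1/c$ shows that $\mathrm{LP}\le M$. Every assignment leaves a fraction $(1-1/c)^c$ of the clauses unsatisfied. So any $K$ consistent centers cost at least $(1+(1-1/c)^c)M-2K$. For $\beta>c$, only the term $54e^{-\beta}$ in Theorem 7 can therefore be improved relative to (1).*

The lower bounds use two published results.

- **Austrin and Mossel** [3, Theorem 1.1 and Lemmas 3.2–3.3]. Let $P$ be a predicate on $\mathbb Z_c^k$, $k\ge3$, that accepts the support of a pairwise independent distribution with uniform marginals. Constraints apply $P$ to terms $x_i+b$. Under the UGC, for every $\eta>0$, it is NP-hard to distinguish satisfiable weight at least $1-\eta$ from satisfiable weight at most $|P^{-1}(1)|/c^k+\eta$.
- **Feige** [13]. For every $\eta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a fraction $1-1/e+\eta$.

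**Proposition 10.** *Let $\epsilon>0$, and allow $\kappa\sqrt n$ centers in general metrics.*

*(a) Under the UGC, for every fixed $c\ge2$, ratio $1+(1-1/c)^{c+1}-\epsilon$ is unattainable.*

*(b) Without the UGC, ratio $1+1/e-\epsilon$ is unattainable when $c$ is part of the input.*

*Proof.* By Proposition 9, it suffices to prove these bounds for $\mathrm{SAT}^{1,2}_c$.

For (a), let $P$ accept the vectors in $\mathbb Z_c^{c+1}$ that have a zero coordinate. Its constraints are clauses. Consider the following distribution. With probability $1/c^2$, all coordinates are zero. Otherwise, one uniformly chosen coordinate is zero, and the others are independent uniform nonzero values.

A given coordinate is zero with probability
$$\frac1{c^2}+\frac{1-1/c^2}{c+1}=\frac1c.$$
Two given coordinates are both zero with probability $1/c^2$. The nonzero values are independent and uniform, so the distribution is pairwise independent with uniform marginals. It is supported on $P^{-1}(1)$. Hence it is hard to distinguish cost at most $1+\eta$ from cost at least $1+(1-1/c)^{c+1}-\eta$.

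For (b), use $k$ variables, each ranging over all sets of Feige's instance. Give each element an equally weighted clause saying that some variable selects a set containing it. The optimal cost is either $1$ or at least $1+1/e-\eta$. ∎

Let $\gamma_c$ be the infimum of the ratios attainable for $\mathrm{SAT}^{1,2}_c$ in randomized polynomial time.

**Corollary 11.** *Fix $c\ge2$. The infimum of the ratios attainable for SCI in general metrics, in randomized polynomial time with $O(\kappa)$ centers, equals $\gamma_c$. Allowing $\kappa\sqrt n$ centers does not lower it. Moreover,*
$$\gamma_c\le1+(1-1/c)^c,\qquad\gamma_2\le1.2032.$$
*Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also have $\gamma_c\ge1+(1-1/c)^{c+1}$.*

*Proof.* Theorem 8 and Proposition 9 give the equality. Here $O(\kappa)$ is at most $\kappa\sqrt n$ once $M$ is large. Theorem 7 with $\beta\to\infty$ gives the first upper bound, and Proposition 10 gives the lower bound.

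Weighted MAX SAT has an $\alpha$-approximation with $\alpha=0.7968$ [4]. Normalize the total weight to $1$, and let $x\le1$ be the optimal satisfied weight. The resulting ratio for $\mathrm{SAT}^{1,2}_2$ is at most $(2-\alpha x)/(2-x)\le2-\alpha$. ∎

## 6 RELATED WORK

### 6.1 Clustering

For $c=1$, SCI is metric $k$-median with centers among the input points. With no extra centers, ratio $2+\epsilon$ is known [9], and a recent preprint gives $1+2/e+\epsilon$ even with prescribed facilities [21]. Anand and Lee [2] obtain $1.546+\epsilon$ in fixed-parameter time for centers among the input points. Matroid median [25] allows partition constraints on the centers, but each client has a single location. By Lemma 1, the polynomial-time guarantees with $\kappa$ centers do not extend to $c\ge2$.

Young's algorithm for nonmetric $k$-median [26] applies to the costs $\Delta(S_i,a)$. It gives ratio $1+\epsilon$ with $O(\kappa\log(n/\epsilon))$ centers, which may be inconsistent. Lemma 2 then yields the guarantee $2(1+\epsilon)$ quoted in the introduction.

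Combining randomized opening with a nearby backup follows Chudak and Shmoys [8]. Harris et al. [17] give coverage probabilities at a constant multiple of a client's radius. Our analysis needs such a bound multiplied by a negative-correlation bound, which Lemmas 3 and 4 provide. The main new ingredients here are the marking scheme of Lemma 5, which enforces consistency within the same budget, and the cut (8).

### 6.2 Imputing

The SCI model is due to Sun et al. [24], who also survey practical imputation methods. Jubran et al. [18] cluster finite sets by their nearest elements. They give coresets and, in Euclidean space, approximation schemes for fixed dimension, set size and number of centers. Eiben et al. [12] give a parameterized approximation scheme for $k$-means with few missing entries per point. Neither model requires the centers to be fillings of distinct tuples. That requirement produces the threshold in Corollary 11.

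## 7 CONCLUSIONS

For SCI with $c\ge2$ candidates per tuple, we have (1) obtained ratio $1+1/e+54e^{-c}$ with $c\kappa$ centers, (2) approached $1+(1-1/c)^c$ exponentially fast as the number of centers grows, and (3) identified the threshold for $O(\kappa)$ centers with that of a satisfiability problem.

Three limitations remain. We bound $\gamma_c$ but do not determine it in closed form. For $c\le4$, our ratio with exactly $c\kappa$ centers exceeds $2$, and we use $5\kappa$ centers to get below $2$. Finally, the cost lower bounds use general metrics, so Euclidean instances may admit better ratios.
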